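# Single spin flip CDMA detection dynamics with the bit error rate of message passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the Gibbs sampler for code-division multiple access (CDMA) detection can be improved by changing only its flip rates. For random binary spreading codes, at any fixed load and positive noise level, we construct a continuous time single spin flip dynamics whose configuration comes arbitrarily close to the bit error rate of approximate message passing. It does so from any initial state, in a time independent of the number of users. This error rate is optimal whenever the replica symmetric equation has a unique solution. The flip rate of a user depends only on its spin, its local field, its matched filter output, the time and a data-independent random label. The rates do not obey detailed balance, and the time required is very large. In contrast, at heavy load and fixed noise, Glauber rates lose almost all the overlap of the conventional demodulator and never regain it, under any schedule of non-negative temperatures.

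## 1. Introduction

A CDMA receiver has to recover the bits of many users from one noisy superposition of their signals. For random spreading codes the best achievable performance was calculated by Tanaka [2], and his formula is now a theorem [6]. Kabashima's algorithm [3], an instance of approximate message passing (AMP), attains the solution of Tanaka's equation with the largest error rate [4, 5]. No first order method with a bounded number of iterations has a smaller mean square error [7]. AMP keeps several real numbers for each user, whereas a local search keeps only its current guess of each bit.

Hatchett and Okada [1] applied dynamical replica theory to the Gibbs sampler, which they took as a prototype of local search. They observed that it can end with a worse estimate than the conventional demodulator from which it started. Later work on other inference problems found Monte Carlo dynamics to be weaker than the best known algorithms [8, 9]. Remedies have been proposed that use several coupled replicas [8] or averaging [10]. Local search also succeeds as a final stage after a warm start when the signal-to-noise ratio grows logarithmically with the system size [12]. Dandi et al. [11] have derived limiting equations for block sequential dynamics in the Sherrington–Kirkpatrick model, partly with a view to finding the limitations of local heuristics.

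Here we show that the master equation used in [1] can do as well as AMP once its rates are allowed to vary with the time and the user. More generally it can carry out any bounded Lipschitz first order iteration and leave the rounded answer in the spins, although those $N$ spins are its only writable memory. As far as we know, no single spin flip detector has previously been shown to reach this error rate at all loads.

There are two obstacles. First, spins that already hold their answers are still needed to transmit messages. Second, a two-state process in continuous time with prescribed rates cannot reverse an unknown bit, since it is at least as likely to end at $+1$ from $+1$ as from $-1$. Reversal requires hidden states [13], and a spin can signal to the others only by overwriting itself. We overcome this by pinning the local fields of a few users so accurately that they record an erasure as it happens.

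Several ingredients have precedents. Steering fields by selected spins is related to the perceptron algorithm of Kim and Roche [14]. Lemma 1 is an estimate of the kind used in one-bit compressed sensing [15], and Lemma 5 follows the spirit of finite memory hypothesis testing [16]. Section 5 uses the signal-to-noise argument for associative memories [17], together with the ideas of recomputation and of computing with a full memory [18].

## 2. Model definitions and statement of results

There are $N$ users and $p=\alpha N$ chips. The matrix $A$ has columns $a_i=\eta_i/\sqrt N$. The codes $\eta_i\in\{-1,1\}^p$ and the signal $\sigma^0\in\{-1,1\}^N$ are independent and uniform. The rescaled received signal is $y=A\sigma^0+\nu$, with $\nu\sim\mathcal N(0,\beta_s^{-1}I)$. We fix $\alpha,\beta_s\in(0,\infty)$ and write

$$J=A^{\mathsf T}A,\qquad K=J-\alpha I,\qquad f=A^{\mathsf T}y,\qquad h(\sigma)=f-K\sigma .$$

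The overlap is $M=\sigma\cdot\sigma^0/N$ and the bit error rate is $(1-M)/2$. With $F_i$ denoting the flip of spin $i$, the dynamics is

$$\frac{d}{dt}p_t(\sigma)=\sum_i\big[p_t(F_i\sigma)w_i(F_i\sigma)-p_t(\sigma)w_i(\sigma)\big].\tag{1}$$

The Gibbs sampler has the Glauber rates $w_i=\frac12[1-\sigma_i\tanh(\beta h_i)]$. By a *protocol* we mean a duration $T$ and rates

$$w_i=w(\sigma_i,h_i,f_i,\ell_i,t)\in[0,1],\tag{2}$$

where neither $T$ nor the measurable function $w$ depends on $N$. The labels $\ell_i$ are independent, uniform on $[0,1]$, and independent of the disorder $(A,\sigma^0,\nu)$. The initial state may depend on the disorder in any way, but not on the labels.

A *first order iteration* is a sequence

$$m^t_i=\varphi_t\big(f_i,(Km^1)_i,\dots,(Km^{t-1})_i\big),\qquad t=1,\dots,k,\tag{3}$$

where the $\varphi_t$ are Lipschitz functions with values in $[-1,1]$.

**Theorem 1.** *For every first order iteration and every $\varepsilon>0$ there is a protocol with the following property. From any initial state, and for all large $N$, $\sigma(T)$ can be coupled to spins that are independent given the disorder, with means $m_i^k$, so that the expected number of disagreements is at most $\varepsilon N$.*

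Let $Z$ be a standard Gaussian variable and put $Q(x)=\mathbb P(Z>x)$ and $\mathcal M(r)=1-\mathbb E\tanh(r+\sqrt r Z)$. Tanaka's equation at the Nishimori temperature is

$$r=\frac{\alpha}{\beta_s^{-1}+\mathcal M(r)} .\tag{4}$$

Let $r_*$ be its smallest solution. The conventional demodulator (CD), $\sigma_i=\operatorname{sgn}f_i$, has limiting overlap $M_{CD}=1-2Q(\sqrt{r_0})$, where $r_0=\alpha/(1+\beta_s^{-1})$.

**Theorem 2.** *For every $\varepsilon>0$ there is a protocol such that, for all large $N$:*

*(a) from any initial state, the expected bit error rate of $\sigma(T)$ is at most $Q(\sqrt{r_*})+\varepsilon$;*

*(b) from the CD state, $\mathbb EM(t)\ge M_{CD}-\varepsilon$ for all $t\le T$.*

*If (4) has a unique solution, no detector has limiting bit error rate below $Q(\sqrt{r_*})$.*

**Theorem 3.** *Fix $\beta_s$. There are constants $C_0,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. Under Glauber rates, with any schedule $\beta(t)\in[0,\infty]$ and any initial state computed from $(A,y)$ and independent randomness,*

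$$\limsup_{N\to\infty}\ \sup_{t\ge\log(1/\alpha)}\mathbb EM(t)\le C_0\,\alpha .$$

Since $M_{CD}$ is of order $\sqrt\alpha$, the ratio between the overlaps in Theorems 2 and 3 is unbounded as the load $1/\alpha$ grows.

### 2.1 Conventions

Each label can be split into countably many independent uniform variables. We call one of these *fresh* if no earlier stage has used it. Every set of users on which we act is defined by the labels. It is therefore independent of the disorder and has size $sN+o(N)$, where $s$ is its *density*. A protocol involves finitely many such sets, and $N\to\infty$ is always the first limit taken. We write $\|\cdot\|$ for the Euclidean or operator norm and $|x|_S$ for the root mean square of $x$ over $S$.

The extreme singular values of $A_S$ have the usual Bai–Yin limits. Consequently there is a constant $\kappa=\kappa(\alpha,\beta_s)$ such that, with probability tending to one,

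$$\|A\|,\ \|K\|,\ \|f\|/\sqrt N\le\kappa,\qquad \|K_{SS}\|\le\kappa\sqrt s\tag{5}$$

for each of our sets $S$. We need one further property of the codes, proved in Appendix A.

**Lemma 1.** *Let $S$ and $P$ be disjoint, with densities $s$ and $\mu$. For $j\in P$ put $Y_j=\sqrt{N/\alpha}\,K_{Sj}\in\mathbb R^S$. Let $\phi,\phi',\phi''$ be bounded and let $\delta>0$. If $s/\mu$ is small enough then, with probability tending to one, $\max_j\|Y_j\|^2\le2|S|$ and, for all $\|\xi\|\le3$,*

$$\Big\|\frac1{|P|}\sum_{j\in P}Y_j\phi(Y_j\cdot\xi)-\xi\,\mathbb E\phi'(\|\xi\|Z)\Big\|\le\delta,\qquad \Big|\frac1{|P|}\sum_{j\in P}\phi(Y_j\cdot\xi)-\mathbb E\phi(\|\xi\|Z)\Big|\le\delta .$$

The events on which (5) or Lemma 1 fails add $o(N)$ to expected numbers of errors, and we omit them.

## 3. Control of the local fields

### 3.1 Elementary updates

Freeze the users outside a set $S$. Let $h^0$ be the fields obtained when $S$ is in a reference configuration fixed beforehand. We use three updates, each acting independently on the users of $S$:

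- To *draw* with mean $\psi_i$ is to take a new spin with mean $\psi_i(h_i^0)$.
- To *raise* with probability $\psi_i$ is to set the spin to $+1$ with probability $\psi_i(h_i^0)$, and otherwise to leave it alone.
- To *lower* is the same with $-1$.

The functions $\psi_i$ may depend on $\ell_i$ and $f_i$.

**Lemma 2.** *If $S$ has density $s$ and the $\psi_i$ are $\lambda$-Lipschitz, each of these updates can be performed by a protocol that errs on an expected fraction at most $e(\lambda\sqrt s)$ of $S$, where $e(x)\to0$ as $x\to0$.*

*Proof.* Give each user a fresh uniform threshold, to be compared with $\psi_i(h_i)$. For a time $\tau$, at each ring of a rate one Poisson clock, the user applies the update with this threshold and its current field. These are rates of the form (2).

By (5), $|h-h^0|_S^2\le4\kappa^2s$ at all times. The expected number of rings at which $|h_i-h_i^0|>\zeta$ is therefore at most $4\tau\kappa^2s|S|/\zeta^2$. A user with no such ring errs only if its clock never rings, or if its threshold is within $\lambda\zeta$ of $\psi_i(h^0_i)$. The expected error fraction is thus at most

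$$e^{-\tau}+4\tau\kappa^2s/\zeta^2+2\lambda\zeta .$$

For $x=\lambda\sqrt s<1$, take $\zeta=\sqrt{s/x}$ and $\tau=\log(1/x)$. ∎

An update that does not involve the field, such as a *reset* to $-1$, misses only an expected fraction $e^{-\tau}$ of the users. This perturbs the fields by $O(e^{-\tau/2})$ in root mean square, which all the estimates below tolerate. We choose the durations of these updates last, and treat the updates as exact.

### 3.2 Steering the fields of a small cell

Updating a cell of density $c$ disturbs its own fields by an amount of order $\sqrt c$. We now show that they can nevertheless be controlled to an arbitrarily small multiple of $\sqrt c$.

**Lemma 3.** *Let $v_i:\mathbb R\to\mathbb R$ be label-dependent functions that are uniformly bounded and uniformly Lipschitz. Let $\Phi_i$ be the time one map of $\dot x=v_i(x)$. Fix $\mu,\delta>0$. For all sufficiently small $c$ the following holds.*

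*Let $C$ and $P$ be disjoint, with densities $c$ and $\mu$, and put $x=h_C/\sqrt c$. There is a protocol acting only on $C\cup P$ which, from any state with $\sigma=-1$ on $C\cup P$, returns $C$ to $-1$ and gives*

$$\mathbb E\,|x^{\rm end}-\Phi(x^{\rm start})|_C^2\le\delta .$$

*Proof.* After rescaling time we may assume that the $v_i$ are 1-Lipschitz and bounded by 1, and that the flow is to be followed for a fixed time $t_*$.

Take smooth functions $\phi_1,\phi_2$ with values in $[0,1]$ and period $10L$, consisting of bumps of width one at $L$ and at $0$ respectively. Let $\phi(z)$ be the average of $\phi_1(o+z)\phi_2(o)$ over a period of $o$. Put $\bar\phi=\mathbb E\phi(Z)$ and $a=\mathbb E\phi'(Z)=\mathbb E[Z\phi(Z)]$. The Gaussian weight of $\phi$ concentrates near $L$, so $a/\bar\phi\to\infty$ as $L\to\infty$.

For small $\rho$ and $q$, put $\omega=(2\alpha\rho c)^{-1/2}$ and repeat the following step, using fresh variables each time.

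1. Select each user of $C$ with probability $\rho$, forming $C'$. Draw spins $u$ on $C'$ with means $v_i(x_i)$.
2. Select each previously unselected user of $P$ with probability $q$, forming $P'$. Raise $j\in P'$ with probability $\phi_1(\omega h_j+o_j)$, where $o_j$ is a uniform phase.
3. Redraw $C'$ as fair coins $u'$.
4. Lower $j\in P'$ with probability $1-\phi_2(\omega h_j+o_j)$.
5. Reset $C'$.

The reference configurations in Lemma 2 are all $-1$.

Put $\xi=(u-u')/\sqrt{2\rho cN}$, extended by zero to $C$. Since $u'$ consists of fair coins, $\|\xi\|\to1$. Let $\epsilon_i$ be the probability that update 1 errs at $i$, given $i\in C'$ and the past. The error in the $i$th coordinate of $\mathbb E(u-u')$ is at most $2\rho\epsilon_i$, and the average of $\epsilon_i$ is at most $e(\sqrt\rho)$. Hence, given the past,

$$\Big|\sqrt{2cN/\rho}\;\mathbb E\xi-v(x)\Big|_C\le2\,e(\sqrt\rho)^{1/2}.\tag{6}$$

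Suppose for the moment that updates 2 and 4 are exact, and take $Y_j$ from Lemma 1 with $S=C$. Update 3 changes $\omega h_j$ by $Y_j\cdot\xi$. Averaging over $o_j$, each available user $j$ therefore ends at $+1$ independently with probability $q\phi(-Y_j\cdot\xi)$, whatever its field was before. If it does, it changes $x$ by $-2\sqrt{\alpha/(cN)}\,Y_j$.

Set

$$\Delta t=q\mu a\sqrt{2\alpha\rho}\,/c$$

and make $\lfloor t_*/\Delta t\rfloor$ steps. In total a fraction $O(c)$ of $P$ is selected. By (5), removing these users changes the averages in Lemma 1 by $O(\sqrt c)$. For the increment $\Delta x$ of one step, given the past and $\xi$, Lemma 1 therefore yields

$$\mathbb E\,\Delta x=\Delta t\sqrt{2cN/\rho}\;(\xi+\xi'),\qquad \mathbb E\,|\Delta x-\mathbb E\Delta x|_C^2\le\frac{16\alpha q\mu\bar\phi}{c}=O\Big(\frac{\bar\phi}{a\sqrt\rho}\Big)\Delta t,$$

where $\|\xi'\|\to0$ uniformly as $c\to0$.

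Combining this with (6), each increment is the sum of $\Delta t\,v(x)$, a bias and a martingale difference. The bias has norm at most $\Delta t\,[2e(\sqrt\rho)^{1/2}+o_c(1)]$. The martingale differences have total variance

$$t_*\,O\big(\bar\phi/(a\sqrt\rho)+\Delta t/\rho\big).$$

It remains to include the errors of updates 2 and 4. By Lemma 2, the expected fraction of $P$ ever affected by them tends to zero as $q\to0$ with the other parameters fixed. By (5), so does their largest cumulative effect on $x$, in mean square.

Choose $\rho$ small, then $L$ large, then $c$ small, then $q$ small. The discrete Gronwall inequality now gives the claim. ∎

## 4. Reversal of spins in continuous time

Set aside three *auxiliary* sets $P_1,P_2,P_3$ of fixed positive density, and call the other users *ordinary*. A possibly random operation on the ordinary spins is *realisable* if, for every $\delta>0$, some protocol reproduces it up to an expected $\delta N+o(N)$ errors, whatever protocol was run before.

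### 4.1 Recovering an erased cell

**Lemma 4.** *For any set $S$ of ordinary users, the reversal $\sigma_S\mapsto-\sigma_S$ is realisable by a protocol acting only on $S$ and the auxiliary users.*

*Proof.* Take $C\subset P_3$ of density $c$, and divide $S$ into cells of density $c/R^2$. It suffices to reverse one such cell $B$ with an arbitrarily small expected fraction of errors.

We measure fields by $x=h/\sqrt c$. Each user of $B\cup C$ receives a lattice of spacing $D$ with a fresh uniform offset, and $[x_i]$ denotes the signed distance from $x_i$ to that lattice. We choose $R$ and $\Lambda$ large, then $D\gg R,\Lambda$, then the accuracy of the steering, and finally $c$.

*Step 1: pinning.* Reset the auxiliary users. Apply Lemma 3 to $C$ and $P_1$, with $v_i$ a large multiple of $-\sin(2\pi[x]/D)$. The offsets are uniform, so few users start near an unstable point of this flow. Thus $\mathbb E|[x]|_C^2$ becomes arbitrarily small. The cell $B$ has not been touched.

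*Step 2: erasure.* Let $d=\sigma_B+1\in\{0,2\}^B$, and reset $B$. Put $\xi=dR/\sqrt{cN}$, so that $\|\xi\|\le2+o(1)$. Take $Y_j$ from Lemma 1 with $(S,P)=(B,C)$. For $j\in C$, the reset adds

$$(K_{CB}d)_j/\sqrt c=(\sqrt\alpha/R)\,Y_j\cdot\xi$$

to $x_j$.

*Step 3: amplification.* Apply Lemma 3 to $B\cup C$ and $P_2$. The constant change in the scale of $x$ can be absorbed into $v_i$. On $B$ use the pinning flow of step 1. On $C$ use a periodic flow that is linear for $|[x]|\le D/4$ and expands by the factor $\Lambda R/\sqrt\alpha$ there.

By (5), the mean square of $Y_j\cdot\xi$ over $C$ is $O(1)$. Only a fraction $O(\Lambda^2/D^2)$ of these values is therefore expanded out of the linear region. Apart from a small fraction of $C$, we now have $[x_j]$ arbitrarily close to $\Lambda Y_j\cdot\xi$. Also $\mathbb E|[x]|_B^2$ is arbitrarily small.

*Step 4: return.* Draw spins on $C$ with means $\tanh([x_j]/\Lambda)$, modified for $|[x_j]|>D/4$ so as to be periodic and $O(1/\Lambda)$-Lipschitz. Lemma 2 gives an error fraction $e(O(1/\Lambda))$.

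These spins can thus be coupled to independent spins with means $\tanh(Y_j\cdot\xi)$, with an arbitrarily small expected fraction $\epsilon$ of disagreements. By (5), the disagreements affect $x_B$ by $O(R\sqrt\epsilon)$ in root mean square.

The change in $x_B$ is $-\sqrt{\alpha/(cN)}\sum_{j\in C}Y_j(\sigma_j+1)$. For independent spins its fluctuation is $O(1)$ in root mean square, since $\|Y_j\|^2\le2|B|$. Its mean is given by Lemma 1 with $\phi=1+\tanh$, which applies because the ratio of the densities is $R^{-2}$. Therefore

$$[x_i]=-\sqrt\alpha\,R\,a(\xi)\,d_i+\text{error}\quad(i\in B),\qquad a(\xi)=\mathbb E\operatorname{sech}^2(\|\xi\|Z)\in[a_0,1].$$

Here $a_0>0$ is an absolute constant, and the root mean square error is an arbitrarily small multiple of $R$.

*Step 5: rewriting.* Draw spins on $B$ with mean $+1$ if $|[x_i]|\le a_0\sqrt\alpha R/2$ and mean $-1$ if $|[x_i]|\ge a_0\sqrt\alpha R$, interpolating linearly. By Chebyshev's inequality and Lemma 2, all but a small expected fraction of $B$ now hold the negative of their original spin. Finally, reset the auxiliary users. ∎

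### 4.2 Updates in the field of a chosen set

Reversal allows a user to separate the field due to one set from all its other fields.

**Lemma 5.** *Let $S$ and $S'$ be disjoint sets of ordinary users, and let $\omega_i,\theta_i$ be bounded functions of the label. The following operation, called a relay from $S$ to $S'$, is realisable by a protocol acting only on $S\cup S'$ and the auxiliary users. Each $i\in S'$ independently takes a new spin with mean*

$$\tanh\big(\omega_i(K_{S'S}\sigma_S)_i+\theta_i\big),$$

*and all other ordinary spins are unchanged.*

*Proof.* Reset the auxiliary users. Form a cell by selecting each unprocessed user of $S'$ with a small probability $q$, and use its spins at this moment as the reference configuration. Put $x=K_{S'S}\sigma_S$ and write the present fields as $g-x$. With $S$ reversed they are $g+x$.

Let $\bar h$ denote $h$ truncated to $[-2L,2L]$. Perform $n$ rounds of the following: lower the users of the cell with probability $\gamma e^{\omega_i\bar h_i-\theta_i}$, reverse $S$, raise them with probability $\gamma e^{\omega_i\bar h_i+\theta_i}$, and reverse $S$ again.

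If all these steps are exact and $|g_i|,|x_i|\le L$, user $i$ follows a two-state chain. Its raising and lowering probabilities have ratio $e^{2(\omega_ix_i+\theta_i)}$, from which $g_i$ has cancelled. For small $\gamma$ and large $n$, its final mean is within $\delta$ of the required value. Different users use independent thresholds.

After $\lceil q^{-1}\log(1/\delta)\rceil$ cells, at most an expected fraction $\delta$ of $S'$ remains. Each cell is selected independently of the current $g$ and $x$, whose norms are $O(\sqrt N)$. The expected number of processed users with $|g_i|>L$ or $|x_i|>L$ is therefore $O(NL^{-2}\log(1/\delta))$, uniformly in $q$.

Fix $L$, $\gamma$ and $n$ in that order. Then take $q$ so small that the errors of the $2n$ elementary updates are negligible. The number of reversals is now fixed, and Lemma 4 makes their errors negligible too. ∎

Reversals, relays and field-independent draws are continuous operations. If two inputs differ at $\delta N$ users then, by (5), the outputs can be coupled to differ at an expected $O(\sqrt\delta)N$ users. By choosing the accuracies from the last operation backwards, we see that **every finite sequence of these operations is realisable**, with all its intermediate states reproduced as well. We may therefore treat them as exact.

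## 5. Construction of the message passing dynamics

Let the auxiliary users have total density $\varepsilon_0$, and reserve a further density $\varepsilon_0$ for *registers*. Divide the set $V$ of remaining users into *blocks* of a small density $b$. Each register has density $b^{1/4}$, so there is room for $O(\log(1/b))$ of them.

### 5.1 Private memory for one block

To *write* a block $G$ into a register $W$, relay from $G$ to $W$ with $\omega=1/(20\sqrt{\alpha b})$ and $\theta=0$. Put

$$\Gamma=\alpha b^{1/4}\omega=\sqrt\alpha\,b^{-1/4}/20 .$$

The following estimate is proved in Appendix B.

**Lemma 6.** *Suppose that the written vector $u$ is uniform on $\{-1,1\}^G$ and independent of the codes. Then, for $i\in G$ and a constant $c_1>0$ independent of $b$,*

$$\mathbb P\big(|(K_{GW}\sigma_W)_i-\Gamma u_i|>\Gamma/5\big)\le4e^{-c_1\Gamma^2}+o(1).\tag{7}$$

To *store* arbitrary spins of $G$, first multiply them by fresh random signs $\chi_i$, which is a reversal, and then write them. Lemma 6 then applies whatever the data were. To *load* them, relay from $W$ to $G$ with $\omega_i=\chi_i$ and $\theta=0$.

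We can also compute the NAND of two stored bits for all users of $G$ at once, with $+1$ representing true. Load each operand and store it in a scratch register, using the same fresh signs $\chi$ for both. Neither load depends on $\chi$, so Lemma 6 applies to both writes. Then relay from the union of the two scratch registers to $G$, with $\omega_i=-\chi_i$ and $\theta=\Gamma$. Outside the events (7), the argument of the tanh is at most $-3\Gamma/5$ if both operands are true, and at least $3\Gamma/5$ otherwise.

Say that a user suffers a *fault* if the event (7) occurs for it, or if a load or a NAND gives it the less likely sign. Any program with a number of operations polynomial in $1/b$ has an expected fraction of faulty users

$$\mathcal F=O(b^{\,j})\quad\text{for every }j.\tag{8}$$

Apart from faults, each user of a block thus has $O(\log(1/b))$ private bits, on which it can evaluate Boolean circuits.

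### 5.2 Proof of Theorem 1

Let $K^\circ$ be $K_{VV}$ with its diagonal blocks set to zero, and let $\bar m^t$ be the iteration (3) on $V$ with $K^\circ$ in place of $K$. By (5), boundedness and Lipschitz continuity,

$$\|\bar m^k-m^k_V\|\le C_1(\sqrt{\varepsilon_0}+\sqrt b)\sqrt N,\tag{9}$$

where $C_1$ depends only on the iteration and on $\kappa$.

We define a procedure $\mathrm{Call}(t,G)$ that leaves on the block $G$ spins with means close to $\bar m^t_G$. Each level $t$ has its own registers. Fix a large integer $j$, and put $\lambda=b^{\,j}$ and $n=\lceil b^{-4j}\rceil$.

For each $s<t$, set a private counter to zero. Then, for every block $G'\ne G$, repeat the following $n$ times:

1. Store the present spins of $G'$.
2. Run $\mathrm{Call}(s,G')$.
3. Relay from $G'$ to $G$ with $\omega=\lambda$ and $\theta=0$. Each user of $G$ adds its new spin to counter $s$.
4. Load the stored spins back into $G'$.

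Let $\hat x^s_i$ be the sum of the spins read for counter $s$, divided by $n\lambda$. Put $\hat m_i=\varphi_t(f_i,\hat x^1_i,\dots,\hat x_i^{t-1})$.

To finish the call, take a fresh $U_i$ uniform on $[-1,1]$ and run through all possible values $x$ of the normalised counters. For each $x$, draw the trial bit $\operatorname{sgn}(\varphi_t(f_i,x)-U_i)$, and copy it to an output bit if the counters equal $x$. Then load the output bit. A user that has suffered no fault ends with the spin $\tilde\sigma_i=\operatorname{sgn}(\hat m_i-U_i)$.

For fixed $k$ and $j$ this takes $O(\log(1/b))$ registers and polynomially many operations. Hence (8) holds.

Let $e_t$ be the largest value of $\limsup_N N^{-1}\mathbb E\|\hat m_G-\bar m^t_G\|_1$ over all calls at level $t$. Then $e_1=0$. Consider one reading $\sigma_G$ in step 3, and put $z=K_{GG'}\sigma_{G'}$. Its error is

$$\frac{\sigma_G}\lambda-K_{GG'}\bar m^s_{G'}=\frac{\sigma_G-\tanh\lambda z}{\lambda}+K_{GG'}(\tilde\sigma-\hat m)_{G'}+\Big(\frac{\tanh\lambda z}\lambda-z\Big)+K_{GG'}(\sigma-\tilde\sigma+\hat m-\bar m^s)_{G'} .$$

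The first two terms are martingale differences over the $n$ repetitions. Their averages have expected $\ell^1$ norm $O(N/(\lambda\sqrt n))$. The third has $\ell^1$ norm at most $\lambda\|z\|^2\le\lambda\kappa^2N$. The fourth has expected $\ell^1$ norm $O(N\sqrt{\mathcal F+e_s})$, by (5) and the boundedness of the entries. Summing over the blocks gives

$$e_t\le C_2\,b^{-1}\Big(b^{\,j}+\sqrt{\mathcal F+\max_{s<t}e_s}\Big),$$

with $C_2$ independent of $b$. If $j$ is large enough in terms of $k$, this and (8) yield $e_k=O(b^2)$.

The full program runs $\mathrm{Call}(k,G)$ for each block $G$ in turn. A block borrowed by another call is returned unchanged except at faulty users. The expected fraction of users in $V$ whose final spin differs from $\operatorname{sgn}(\bar m_i^k-U_i)$ is therefore $O(\mathcal F+e_k/b)=O(b)$.

The $U_i$ of the top level calls are independent of each other and of the disorder. Using (9), we choose $\varepsilon_0$ small and then $b$ small. We then realise the resulting finite program as in section 4. This proves Theorem 1. ∎

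## 6. Evolution of the overlap and comparison with the Gibbs sampler

### 6.1 Proof of Theorem 2

Put $r_{t+1}=\alpha/(\beta_s^{-1}+\mathcal M(r_t))$. Since $\mathcal M$ is decreasing, $r_t$ increases from $r_0$ to $r_*$. Starting from $m^0=0$ and $g^0=f$, the AMP iteration can be written as

$$z^t=m^t+\frac{g^t}\alpha,\qquad m^{t+1}=\tanh(r_tz^t),\qquad g^{t+1}=f-Jm^{t+1}+\frac{r_t\mathcal M(r_t)}{\alpha}\,g^t .$$

We use two known results.

- *State evolution* ([4] for Gaussian codes, extended to independent non-Gaussian entries in [5]). For each fixed $t$, the empirical law of $(\sigma_i^0,z_i^t)$ converges to that of $(S_0,S_0+Z/\sqrt{r_t})$, where $S_0$ is a fair sign independent of $Z$.
- *The replica formula* [6]. If (4) has a unique solution, the posterior mean $m=\mathbb E[\sigma^0\mid A,y]$ satisfies $N^{-1}\mathbb E\|\sigma^0-m\|^2\to\mathcal M(r_*)$.

Each $z^t$ is a linear combination of $f$, the $m^s$ and the $Km^s$ with $s\le t$. Thus AMP has the form (3), and it keeps this form when the last function is replaced by $\tanh(\Lambda z^t)$. For large $t$ and $\Lambda$, spins with these means have bit error rate arbitrarily close to $Q(\sqrt{r_*})$. Theorem 1 gives (a).

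For (b), note that at any time at most $k$ blocks are in use. Apart from an arbitrarily small expected fraction of errors, every other block holds either its initial spins or its final ones. The blocks are independent of the disorder. Their expected overlaps per user are therefore close to $M_{CD}$ or to $1-2Q(\sqrt{r_*})\ge M_{CD}$. The remaining users have density at most $2\varepsilon_0+kb$, which proves (b).

Finally, suppose that (4) has a unique solution. By orthogonality of the conditional expectation,

$$N^{-1}\mathbb E\|m^{t+1}-m\|^2\to\mathcal M(r_t)-\mathcal M(r_*),$$

and this vanishes as $t\to\infty$. The least possible bit error rate is $\frac12(1-N^{-1}\mathbb E\|m\|_1)$. It therefore converges to $\frac12(1-\mathbb E|\tanh(r_*+\sqrt{r_*}Z)|)=Q(\sqrt{r_*})$. ∎

### 6.2 Proof of Theorem 3

Put $v=1+\beta_s^{-1}$ and $\mathcal E=\|A\sigma-y\|^2$. Flipping spin $i$ changes $\mathcal E$ by $4\sigma_ih_i$. Under Glauber rates with $\beta\ge0$, the drift of $\mathcal E$ is

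$$2\sum_i\big[\sigma_ih_i-h_i\tanh(\beta h_i)\big]\le2\sigma\cdot h=\|y\|^2-\mathcal E-\|A\sigma\|^2+2\alpha N .$$

We have $\mathbb E\|y\|^2=\alpha vN$ and $\mathbb E\mathcal E(0)=O(N)$. It follows that $\mathbb E\mathcal E(t)=O(\alpha N)$ for all $t\ge\log(1/\alpha)$. By the Cauchy–Schwarz inequality, $\mathbb E\,f\cdot\sigma=\mathbb E\,y\cdot A\sigma=O(\alpha N)$.

Given $(A,y)$, the trajectory is independent of $\sigma^0$. Hence

$$\mathbb EM(t)=\frac{\mathbb E\,m\cdot\sigma(t)}N\le O(\alpha)+\Big(\frac{\mathbb E\|m-f/v\|^2}N\Big)^{1/2}.$$

For small $\alpha$ the right side of (4) is a contraction. Its solution is then unique, and $r_*=\alpha/v+O(\alpha^2)$. The replica formula gives

$$N^{-1}\mathbb E\|m\|^2\to\mathbb E\tanh^2(r_*+\sqrt{r_*}Z)\le r_*+r_*^2 .$$

Also $\mathbb E\,m_if_i=\mathbb E\,\sigma^0_if_i=\alpha$ and $\mathbb Ef_i^2\to\alpha^2+\alpha v$. The terms of order $\alpha$ in $N^{-1}\mathbb E\|m-f/v\|^2$ cancel, leaving $O(\alpha^2)$. ∎

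### 6.3 Basins of attraction

When (4) has a unique solution, Theorem 2 takes every initial state to within $\varepsilon$ of the optimal error rate. This includes the local minima of the energy. When solutions coexist, the theorem guarantees the maximum posterior marginal error rate of the poor solution, again from every initial state and without time averaging. We do not claim that the good solution can be reached in that case, and we have not proved that no protocol reaches it.

## 7. Conclusions

The loss of overlap observed in [1] is not forced by hard decisions, by single spin flips or by random update times. At heavy load and fixed noise it affects the Gibbs sampler under every cooling schedule. Other rates in the same master equation avoid it at every load, up to an arbitrarily small amount, and go on to the error rate of message passing. Outside the coexistence region nothing can do better.

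Our protocol is a proof of possibility rather than a practical detector, since its duration grows very rapidly with the accuracy. It would be interesting to know how long such a protocol must take. We also do not know whether the labels, or the explicit dependence on time, can be removed.

## Appendix A. Calculation of the averages in Lemma 1

Condition on $X=A_S/\sqrt\alpha$, so that the vectors $Y_j=X^{\mathsf T}\eta_j$ are independent. By (5), $X^{\mathsf T}X=I+O(\sqrt s)$ in operator norm. Every row of $X$ has norm $O(\sqrt s)$. Hence $z=X\xi$ satisfies $\|z\|=\|\xi\|+O(\sqrt s)$ and $\|z\|_\infty=O(\sqrt s)$.

Averaging over a single chip $\eta^t$ gives

$$\mathbb E[\eta^t\phi(\eta\cdot z)]=z_t\big[\mathbb E\phi'(\eta\cdot z)+O(|z_t|)\big].$$

By the Berry–Esseen theorem in Wasserstein distance, $\eta\cdot z$ is within $O(\|z\|_\infty)$ of $\|z\|Z$. The two expectations therefore agree with those stated up to $O(\sqrt s)$, and $s\le s/\mu$ is small.

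For a fixed $\xi$ and a fixed unit vector $\zeta$, the variables $(Y_j\cdot\zeta)\phi(Y_j\cdot\xi)$ and $\phi(Y_j\cdot\xi)$ are uniformly sub-Gaussian. Their averages deviate from their means by more than $\delta'$ with probability at most $2e^{-c_2\delta'^2|P|}$, for a constant $c_2>0$. A union bound over $\delta'$-nets for $(\xi,\zeta)$ involves $O(1/\delta')^{2|S|}$ terms, so it succeeds when $s/\mu$ is small.

By (5) applied to $S\cup P$, the matrix with rows $Y_j$ has norm $O(\sqrt{|P|})$. The averages are thus $O(1)$-Lipschitz in $(\xi,\zeta)$, and the bounds extend from the nets to all vectors.

Finally, given $\eta_j$, the coordinates of $Y_j$ are independent and sub-Gaussian with unit variance. Bernstein's inequality and a union bound give $\max_j\|Y_j\|^2\le2|S|$. ∎

## Appendix B. Calculation of the field of a register

For $j\in W$ let $z_j=\sum_{l\in G\setminus\{i\}}K_{jl}u_l$, which does not involve $a_i$. The spin $\sigma_j$ has conditional mean $\bar\sigma_j=\tanh(\omega z_j+\omega K_{ij}u_i)$. Taylor expansion gives

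$$(K_{GW}\sigma_W)_i=\sum_jK_{ij}(\sigma_j-\bar\sigma_j)+\sum_jK_{ij}\tanh(\omega z_j)+\omega u_i\sum_jK_{ij}^2\operatorname{sech}^2(\omega z_j)+O\Big(\omega^2\sum_j|K_{ij}|^3\Big).$$

The remainder tends to zero in probability.

The first sum has conditionally independent centred terms, and $\sum_jK_{ij}^2\le\kappa^2$. The second is $a_i\cdot A_W\tanh(\omega z)$. Here $A_W\tanh(\omega z)$ is independent of $a_i$ and has norm at most $\kappa\sqrt N$ when $\|A_W\|\le\kappa$. By Hoeffding's inequality, each of these two sums exceeds $\Gamma/20$ in modulus with probability at most $2e^{-c_1\Gamma^2}+o(1)$.

Given $A_G$ and $u$, the pairs $(\sqrt NK_{ij},z_j)$ are independent over $j$ and sub-Gaussian. Their second moments are $\alpha$ and $\alpha b+o(1)$, and the first component has fourth moment at most $3\alpha^2$. The law of large numbers gives $\sum_jK_{ij}^2\to\alpha b^{1/4}$. Since $\tanh^2x\le|x|$, it also gives

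$$\sum_jK_{ij}^2\tanh^2(\omega z_j)\le\omega\Big(\sum_jK_{ij}^4\Big)^{1/2}\|z\|\le\alpha b^{1/4}\,\omega\sqrt{3\alpha b}+o(1).$$

As $\omega\sqrt{3\alpha b}=\sqrt3/20<1/10$, the third term is within $\Gamma/10$ of $\Gamma u_i$ with probability tending to one. Adding the three contributions proves (7). ∎

## References

[1] J. P. L. Hatchett and M. Okada, Dynamical replica theoretic analysis of CDMA detection dynamics, arXiv:cond-mat/0512036.

[2] T. Tanaka, *IEEE Trans. Inf. Theory* **48** (2002) 2888.

[3] Y. Kabashima, *J. Phys. A* **36** (2003) 11111.

[4] M. Bayati and A. Montanari, *IEEE Trans. Inf. Theory* **57** (2011) 764.

[5] T. Wang, X. Zhong and Z. Fan, Universality of approximate message passing algorithms and tensor networks, arXiv:2206.13037.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, arXiv:1708.03395.

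[7] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, COLT 2020; A. Montanari and Y. Wu, arXiv:2201.05101.

[8] M. C. Angelini and F. Ricci-Tersenghi, Limits and performances of algorithms based on simulated annealing in solving sparse hard inference problems, arXiv:2206.04760.

[9] Z. Chen, E. Mossel and I. Zadik, Almost-linear planted cliques elude the Metropolis process, arXiv:2204.01911.

[10] A. Das and T. Schramm, Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I, arXiv:2610.16705.

[11] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, Sequential dynamics in Ising spin glasses, arXiv:2506.09877.

[12] D. Papailiopoulos, Polynomial-time MIMO detection at the maximum-likelihood threshold, arXiv:2609.19405.

[13] J. A. Owen, A. Kolchinsky and D. H. Wolpert, *New J. Phys.* **21** (2019) 013022.

[14] J. H. Kim and J. R. Roche, *J. Comput. Syst. Sci.* **56** (1998) 223.

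[15] Y. Plan and R. Vershynin, *IEEE Trans. Inf. Theory* **59** (2013) 482.

[16] M. E. Hellman and T. M. Cover, *Ann. Math. Statist.* **41** (1970) 765.

[17] J. J. Hopfield, *Proc. Natl Acad. Sci. USA* **79** (1982) 2554.

[18] W. J. Savitch, *J. Comput. Syst. Sci.* **4** (1970) 177; H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman, Computing with a full memory: catalytic space, STOC 2014.
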